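\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the cones for which conic linear programming problems\\ have no finite duality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closed convex cone is called gap-free if every linear programming problem over it has the same value as its dual whenever both are feasible. We solve the problem, posed by Shapiro and Nemirovski in 2003, of characterizing these cones. The characterization uses iterated tangent cones and holds in every Banach space. We deduce that a regular semialgebraic cone which is facially exposed together with its dual is gap-free exactly when it is polyhedral or strictly convex. We prove that a finite gap, as in Kretschmer's example, occurs over every closed generating cone $P\neq X$ of every infinite-dimensional Banach space $X$, although pointed infinite-dimensional gap-free cones exist. We also show that the number of iterations in the characterization cannot be bounded independently of the dimension, and we answer in the negative a problem of Shapiro and Z\u{a}linescu and a question of Louren\c{c}o.
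\end{abstract}

\section{Introduction}

Let $P$ be a closed convex cone in a real Banach space $X$. We are concerned with the problem

\medskip(P) \ minimize \ $\ip{x}{c^*}$ \ s.t. \ $x\in P$, \ $Ax=b$,

\medskip\noindent and with its dual

\medskip(D) \ maximize \ $\ip{b}{y^*}$ \ s.t. \ $y^*\in Y^*$, \ $c^*-A^*y^*\in P^+$,

\medskip\noindent whose \emph{data} are a Banach space $Y$, a continuous linear operator $A:X\to Y$, $b\in Y$ and $c^*\in X^*$. A constraint $Ax-b\in Q$ is brought to this form by a slack variable, the cone becoming $P\times Q$. We call $P$ \emph{gap-free} if val(P) $=$ val(D) for all data for which both problems are feasible.

Gretsky, Ostroy and Zame \cite[Lem.\ 1]{GrOsZa02} claimed that a proper value function $v$ of a conic linear programming problem is always lower semicontinuous (l.s.c.). Z\u{a}linescu \cite{Zal22} refuted this by three examples: one in finite dimensions, one in a Hilbert space with infeasible dual, and Kretschmer's example \cite{Kre61} in $L^2$. In the first and the third, (D) is feasible, and still $v$ is not l.s.c.\ at some points of its domain. One is led to ask for which cones the claim can be saved. The gap-free cones are exactly those for which feasibility of (D) makes $v$ l.s.c.\ at every point of its domain. When $\dim X<\infty$, feasibility of (D) is the same as properness of $v$.

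For $X=\R^n$, being gap-free is property (B) of Shapiro and Nemirovski \cite{ShaNem03}. They showed that only polyhedral cones exclude both finite and infinite gaps, and their abstract ends as follows:

\medskip Q1 -- ``We then discuss the question of a finite duality gap, when both the primal and dual problems are feasible, and pose the problem of characterizing linear conic problems without a finite duality gap.''

\medskip Apart from the polyhedral case, (B) is known to hold when $n\leq3$ and when all the nontrivial faces of $P$, or of $P^+$, are rays; see \cite[Props.\ 3, 4]{ShaNem03} and \cite[Prop.\ 2]{Zal12}. Shapiro conjectured that (B) holds if and only if all the nontrivial faces of $P$ are polyhedral. Both implications were disproved in \cite{Zal12}, where it is asked (Problem 7) whether (B) holds if the nontrivial faces of $P$ \emph{and} of $P^+$ are polyhedral. Louren\c{c}o \cite{Lou15} proposed an affirmative answer, and added:

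\medskip Q2 -- ``It is still an open question how to characterize the cones for which property (B) holds.''

\medskip We give such a characterization in Section \ref{s-main}, after the preparations of Section \ref{s-wlc}. In $\R^n$ it reads as follows: \emph{$P$ is gap-free if and only if each face of each iterated tangent cone $T$ of $P$ either meets $P$ only within the lineality space of $T$, or is generated, up to closure and to the directions along which the tangent cones were taken, by its trace on $P$.} In Banach spaces one more condition appears, namely weak local compactness (Theorem \ref{t-main}). For nice cones the criterion reduces to an error bound (Proposition \ref{p-nice}).

The remaining sections draw the consequences. Section \ref{s-shapiro} replaces Shapiro's conjecture by a dichotomy: a regular semialgebraic cone which is facially exposed together with its dual is gap-free if and only if it is polyhedral or strictly convex (Theorem \ref{t-dich}). Section \ref{s-two} shows that arbitrarily many iterations may be needed, and that over a gap-free cone both (P) and (D) may lack optimal solutions. In Section \ref{s-kre} we prove that no closed generating cone $P\neq X$ is gap-free when $\dim X=\infty$ (Theorem \ref{t-gen}). In Section \ref{s-lou} we show that, contrary to \cite{Lou15}, the answer to \cite[Problem 7]{Zal12} is negative.

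\smallskip Enlarging a cone by successive tangent cones is the conic expansion of Luo, Sturm and Zhang \cite{LuStZh97}, which is dual to the facial reduction of Borwein and Wolkowicz \cite{BorWol81}. The resulting cones are the lexicographic tangent cones used by Roshchina and Tun\c{c}el \cite{RosTun19} to study niceness. Related tools serve to decide whether a given linear image of a cone is closed \cite{LiuPat18} and to analyze the gap of a given problem \cite{TunWol12,Pat18}. The use of local compactness as a sufficient condition for closedness goes back to Dieudonn\'e \cite{Die66}; here it turns out to be necessary, too.

\smallskip We close the Introduction with notation and elementary facts. We set $\PP:={}]0,\infty[$, and denote by $U_X$ and $S_X$ the closed unit ball and the unit sphere of $X$. The space $\R^n$ is Euclidean and is identified with its dual. For a set $E$, $E^+$ is its positive dual cone and $E^\perp$ its annihilator; $\cl$, $\bd$ and $\ri$ stand for closure, boundary and relative interior.

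For a closed convex cone $K$ we set $\lin K:=K\cap(-K)$. The cone is \emph{pointed} if $\lin K=\{0\}$, and \emph{generating} if $K-K$ is the whole space. For $u\in K$ one has $\R_+(K-u)=K+\R u$, and
\[
T(K,u):=\cl(K+\R u)
\]
is the \emph{tangent cone} of $K$ at $u$; its dual cone is $K^+\cap u^\perp$. A closed convex cone $K\subset\R^n$ is \emph{regular} if it is pointed and has nonempty interior. It is \emph{facially exposed} if each (nonempty) face has the form $K\cap w^\perp$ with $w\in K^+$. A regular cone $K$ is \emph{strictly convex} if its faces other than $K$ have dimension at most one.

The value function is $v(y):=\inf\{\ip{x}{c^*}\mid x\in P,\ Ax=y\}$, and $\overline v$ is its l.s.c.\ envelope. One has $\dom v=A(P)$, val(P) $=v(b)$ and val(D) $=v^{**}(b)$; see \cite[Sect.\ 3]{Zal22}. If $y_0^*$ is feasible for (D), replacing $c^*$ by $c^*-A^*y_0^*$ subtracts $\ip{b}{y_0^*}$ from both values. So, in deciding whether $P$ is gap-free, we may assume that $c^*\in P^+$. Then $v$ is sublinear and nonnegative, and
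\begin{equation}\label{r-val}
0\leq\text{val(D)}=\overline v(b)\leq v(b)=\text{val(P)}.
\end{equation}
If $b\in A(P)$, the definition of $\overline v$ gives a sequence $(x_n)\subset P$ such that
\begin{equation}\label{r-seq}
Ax_n\to b,\qquad\ip{x_n}{c^*}\to\overline v(b).
\end{equation}
For a closed linear subspace $V\subset X$ we set
\[
T_V:=\cl(P+V).
\]
Then $(T_V)^+=P^+\cap V^\perp$, and $T_V/V$ is a closed convex cone in $X/V$. If $V\subset\ker A\cap\ker c^*$, then clearly
\begin{equation}\label{r-V}
v(Ax)\leq\ip{x}{c^*}\quad(x\in P+V),\qquad\overline v(Ax)\leq\ip{x}{c^*}\quad(x\in T_V).
\end{equation}

\section{Some properties of weakly locally compact cones}\label{s-wlc}

A closed convex cone $C$ in a Banach space $Z$ is called \emph{weakly locally compact} (w.l.c.\ for short) if every sequence in $C\cap S_Z$ has a subsequence converging weakly to a nonzero element. This always holds when $\dim Z<\infty$. The next standard fact explains the name.

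\begin{lemma}\label{l-wlc}
Let $C\subset Z$ be w.l.c. Then $C\cap U_Z$ is weakly compact, and there is a finite set $\Phi\subset Z^*$ such that $\|z\|\leq\max_{\varphi\in\Phi}|\varphi(z)|$ for all $z\in C$. In particular, $\dim\lin C<\infty$. If $C$ is also pointed, there is $e^*\in Z^*$ such that $\|z\|\leq\ip{z}{e^*}$ for all $z\in C$.
\end{lemma}

Proof. We may assume that $C\neq\{0\}$. By the Eberlein--\v{S}mulian theorem (see \cite[Sect.\ 2.8]{Meg98}), the weak closure $W$ of $C\cap S_Z$ is weakly compact, and each of its points is the weak limit of a sequence from $C\cap S_Z$. Hence $0\notin W\subset C$, and $C\cap U_Z=[0,1]\cdot W$ is weakly compact. To get $\Phi$, cover $W$ by finitely many sets $\{z\mid\varphi(z)>1\}$. If $C$ is pointed, then $-z\notin C$ for $z\in W$, and so these functionals can be taken in $C^+$. Their sum serves as $e^*$. \hfill$\square$

\medskip We use the following theorem of Kadec and Pe\l czy\'nski \cite[Th.\ 1.5.6]{AlbKal06}: \emph{if a bounded subset $S$ of a Banach space satisfies $0\notin\cl S$ and contains no basic sequence, then its weak closure is weakly compact and does not contain $0$.} It turns any failure of weak local compactness into a gap.

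\begin{lemma}\label{l-gap}
Let $V\subset X$ be a closed linear subspace such that $T_V/V$ is not w.l.c. Let $c^*\in P^+\cap V^\perp$ and $x_0\in P$ satisfy $\ip{x_0}{c^*}=1$, and let $\varepsilon\in{}]0,1[$. Then there exist $Y$ and $A$ with $\ker A=V$ such that, for $b:=Ax_0$,
\[
0\leq\mathrm{val(D)}\leq\varepsilon<1=\mathrm{val(P)}.
\]
\end{lemma}

Proof. Let $\pi:X\to Z:=X/V$ be the quotient map, and regard $c^*$ as an element of $Z^*$. There is a sequence $(e_n)\subset\pi(T_V)\cap S_Z$ which either converges weakly to $0$ or has no weakly convergent subsequence. In the first case choose $0<t_n\to\infty$ with $t_n\ip{e_n}{c^*}\leq\varepsilon$. In the second case take $t_n:=\varepsilon/\|c^*\|$, so that the same inequality holds. Set $z_n:=t_ne_n-\pi x_0$.

In both cases $(t_n^{-1}z_n)$ is bounded, has no subsequence converging in norm to $0$, and has no subsequence converging weakly to a nonzero element. By the theorems of Kadec--Pe\l czy\'nski and Eberlein--\v{S}mulian, the set of its terms contains a basic sequence. After discarding terms and relabeling, $(z_n)$ is basic. Hence the spaces $Z_m:=\cl\spn\{z_n\mid n\geq m\}$ have intersection $\{0\}$.

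Let $q_m:Z\to Z/Z_m$ be the quotient maps, let $Y$ be the $\ell_2$-sum of the spaces $Z/Z_m$, and define $B:Z\to Y$ by
\[
Bz:=(\delta_mq_mz)_{m\geq1},\qquad\delta_m:=2^{-m}\big(1+\max\nolimits_{n\leq m}\|z_n\|\big)^{-1}.
\]
Then $B$ is continuous and injective, and $\|Bz_n\|\leq\sum_{m>n}\delta_m\|z_n\|\leq2^{-n}$. Set $A:=B\pi$, so that $\ker A=V$. Every feasible solution of (P) lies in $x_0+V$, whence val(P) $=1$. Take $x_n\in T_V$ with $\pi x_n=t_ne_n$. Then $Ax_n\to b$, and $\overline v(Ax_n)\leq\varepsilon$ by (\ref{r-V}). Therefore $\overline v(b)\leq\varepsilon$, and (\ref{r-val}) applies. \hfill$\square$

\section{A characterization of the gap-free cones}\label{s-main}

A \emph{flag} of $P$ of length $k\geq0$ is a sequence $(u_1,\ldots,u_k)$ such that
\[
u_i\in T_{V_{i-1}}\setminus V_{i-1}\quad(1\leq i\leq k),\qquad\text{where }V_0:=\{0\},\quad V_i:=\spn\{u_1,\ldots,u_i\}.
\]
Then $T_{V_0}=P$ and $T_{V_i}=T(T_{V_{i-1}},u_i)$. So the cones $T_{V_i}$ are the iterated tangent cones of $P$.

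In infinite dimensions the iteration need not stop. We therefore denote by $\mathcal V(P)$ the smallest family of closed linear subspaces of $X$ which contains $\{0\}$, contains $V+\R u$ whenever it contains $V$ and $u\in T_V$, and contains the closure of the union of each nonempty chain of its members. If $\dim X<\infty$, then $\mathcal V(P)$ consists of the spans of the flags of $P$.

For a closed linear subspace $V$ consider the conditions

\smallskip(C$_V$) \ $T_V/V$ is w.l.c.;

\smallskip(R$_V$) \ $x+T_V\subset P+V$ for every $x\in P\setminus\lin T_V$.

\smallskip\noindent Observe that $P\setminus\lin T_V$ is empty exactly when $T_V$ is a linear subspace.

\begin{theorem}\label{t-main}
For a closed convex cone $P$ in a Banach space $X$, the following assertions are equivalent:

\emph{(i)} $P$ is gap-free;

\emph{(ii)} \emph{(C$_V$)} and \emph{(R$_V$)} hold for every closed linear subspace $V$ with $T_V\neq\lin T_V$;

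\emph{(iii)} \emph{(C$_V$)} and \emph{(R$_V$)} hold for every $V\in\mathcal V(P)$ with $T_V\neq\lin T_V$.

\noindent If $\dim X<\infty$, they are also equivalent to

\emph{(iv)} whenever $V$ is the span of a flag of $P$ and $G$ is a face of $T_V$, one has
\[
G\cap P\subset\lin T_V\quad\text{or}\quad G=\cl\big((G\cap P)+V\big).
\]
\end{theorem}

Proof. (i) $\Rightarrow$ (ii). Let $x\in P\setminus\lin T_V$. Since $-x\notin T_V$, there is $c^*\in P^+\cap V^\perp$ with $\ip{x}{c^*}=1$. Hence (C$_V$) holds by Lemma \ref{l-gap}.

Assume that $x+d\notin P+V$ for some $d\in T_V$. Take $\lambda>\ip{d}{c^*}$ $(\geq0)$, let $A$ be the quotient map of $X$ by the closed subspace $V+\R(d-\lambda x)$, and set $b:=A(\lambda x)=Ad$. The set
\[
I:=\{\tau\in\R\mid(1-\tau)\lambda x+\tau d\in P+V\}
\]
is an interval containing $0$. It does not contain $\tau_0:=\lambda/(1+\lambda)$, because the corresponding point is $\tau_0(x+d)$. So $\sup I<1$. Using (\ref{r-V}) we get
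\[
v(b)=\lambda-\big(\lambda-\ip{d}{c^*}\big)\sup I>\ip{d}{c^*}\geq\overline v(b),
\]
which contradicts (i). We record what has been shown:
\begin{equation}\label{r-up}
\text{if (R$_V$) fails, there is a finite gap with $V\subset\ker A$ and $\dim(\ker A/V)=1$.}
\end{equation}

(ii) $\Rightarrow$ (iii) is trivial.

(iii) $\Rightarrow$ (i). Let $c^*\in P^+$, $x_0\in P$ and $b=Ax_0$ be such that $\alpha:=\overline v(b)<v(b)$. Set $N:=\ker A\cap\ker c^*$. We prove that
\begin{equation}\label{r-down}
\text{(C$_V$) or (R$_V$) fails for some $V\in\mathcal V(P)$ with $V\subset N$ and $T_V\neq\lin T_V$.}
\end{equation}
By Zorn's lemma there is a maximal $V$ among the members of $\mathcal V(P)$ contained in $N$. Maximality gives $T_V\cap N=V$. Since $c^*\in(T_V)^+$ and $\ip{x_0}{c^*}\geq v(b)>0$, one has $x_0\notin\lin T_V$. Assume that both (C$_V$) and (R$_V$) hold.

Take $(x_n)$ as in (\ref{r-seq}). Both $A$ and $c^*$ factor through the quotient map $\pi:X\to X/V$. If $\|\pi x_n\|\to\infty$ along a subsequence, then by (C$_V$) a further subsequence of $\pi x_n/\|\pi x_n\|$ converges weakly to some $\pi u\neq0$ with $u\in T_V$. By (\ref{r-seq}), $u\in N$, which contradicts $T_V\cap N=V$. Hence $(\pi x_n)$ is bounded. By Lemma \ref{l-wlc} it has a weak cluster point $\pi d$ with $d\in T_V$. Then $Ad=b$ and $\ip{d}{c^*}=\alpha$.

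By (R$_V$), $tx_0+(1-t)d\in P+V$ for $t\in{}]0,1[$. So $v(b)\leq t\ip{x_0}{c^*}+(1-t)\alpha$ by (\ref{r-V}). Letting $t\to0$ gives the contradiction $v(b)\leq\alpha$.

(iii) $\Leftrightarrow$ (iv). Let $\dim X<\infty$, so that (C$_V$) is automatic. Assume (R$_V$), and let the face $G$ of $T_V$ contain some $x\in P\setminus\lin T_V$. Since $G+V=G$, for $d\in G$ and $t\in\PP$ one has
\[
tx+d\in G\cap(P+V)=(G\cap P)+V.
\]
Hence $G=\cl((G\cap P)+V)$. Conversely, assume (iv), and take $x\in P\setminus\lin T_V$ and $d\in T_V$. The face $G$ of $T_V$ with $x+d\in\ri G$ contains $x$. So $G$ is the closure of the convex set $(G\cap P)+V$, whence $x+d\in\ri G\subset P+V$. \hfill$\square$

\medskip For $X=\R^n$ the gap has a well-known symmetric expression. Given a linear subspace $L$, $x\in P$ and $s\in P^+$, set
\[
\gamma_P(L,x,s):=\inf\big\{\ip{x'}{s'}\mid x'\in P\cap(x+L),\ s'\in P^+\cap(s+L^\perp)\big\}.
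\]
This is val(P) $-$ val(D) when $\ker A=L$, $b=Ax$ and $c^*=s$, because $\ip{x'}{s-A^*y^*}=\ip{x'}{s}-\ip{b}{y^*}$ for feasible $x'$. We call $L$ a \emph{gap space} of $P$ if $\gamma_P(L,x,s)>0$ for some $x$ and $s$. Clearly, $L$ is a gap space of $P$ if and only if $L^\perp$ is a gap space of $P^+$. In particular, $P$ is gap-free if and only if $P^+$ is so.

\begin{corollary}\label{c-fin}
Let $P\subset\R^n$ be a closed convex cone.

\emph{(i)} If $\gamma_P(L,x,s)>0$, then $\ip{x}{s}>0$, $2\leq\dim L\leq n-2$, and there exist nonzero vectors $u\in P\cap L\cap s^\perp$ and $w\in P^+\cap L^\perp\cap x^\perp$. The vectors $u$ and $x$ are linearly independent and lie in the face $P\cap w^\perp$.

\emph{(ii)} $P$ is gap-free if and only if each of the cones $P$ and $P^+$ satisfies \emph{(R$_V$)} for the spans $V$ of its flags of length at most $n/2-1$.
\end{corollary}

Proof. Let $\gamma_P(L,x,s)>0$. Then $\ip{x}{s}>0$. Also $s\notin L^\perp$, since otherwise one could take $s'=0$. By (\ref{r-down}), (R$_V$) fails for the span $V\subset L\cap s^\perp$ of some flag. As (R$_{\{0\}}$) always holds, $1\leq\dim V\leq\dim L-1$. Take for $u$ the first vector of this flag. The same argument for $P^+$ gives $w$ and $\dim L^\perp\geq2$. Since $\ip{u}{s}=0<\ip{x}{s}$, (i) follows. One of $L$ and $L^\perp$ has dimension at most $n/2$, which gives the sufficiency in (ii). The necessity comes from Theorem \ref{t-main}. \hfill$\square$

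\medskip Assertion (i) recovers the known facts that all cones in $\R^3$, all strictly convex cones, and their duals are gap-free.

A closed convex cone $P\subset\R^n$ is \emph{nice} if $F^+=P^++F^\perp$ for every face $F$. Nice cones are facially exposed \cite{Pat13}, and they include the linear sections of the positive semidefinite cones (see \cite{RosTun19}). For them no iteration is needed.

\begin{proposition}\label{p-nice}
A nice cone $P\subset\R^n$ is gap-free if and only if, for all $w,s\in P^+$ such that $s$ does not vanish identically on $F:=P\cap w^\perp$, there is $\tau\geq0$ with
\begin{equation}\label{r-eb}
\dist(x,\spn F)\leq\ip{x}{s}+\tau\ip{x}{w}\quad\forall x\in P.
\end{equation}
\end{proposition}

Proof. Fix $w$. If (\ref{r-eb}) can be achieved for each positive multiple of $s$, then $s+F^\perp\subset P^++\R w$. Conversely, assume this inclusion. Take finitely many $z_j\in F^\perp$ whose convex hull contains the unit ball of $F^\perp$, and $\tau\geq0$ with $s-z_j+\tau w\in P^+$ for all $j$. Then (\ref{r-eb}) holds. Since $P$ is nice, the stated condition thus amounts to
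\begin{equation}\label{r-nice}
s+F^+\subset P^++\R w\qquad(w\in P^+,\ F=P\cap w^\perp,\ s\in P^+\setminus F^\perp).
\end{equation}
As $\cl(P^++\R w)=F^+$, this is (R$_{\R w}$) for the cone $P^+$, and so it is necessary.

Assume (\ref{r-nice}). Let $(w_1,\ldots,w_k)$, $k\geq1$, be a flag of $P^+$ with partial spans $V_i$, and set $F_i:=P\cap V_i^\perp$. Then $\cl(P^++V_i)=F_i^+$ and $w_i\in F_{i-1}^+$, so that $F_i=F_{i-1}\cap w_i^\perp$ is a face of $P$. Let $s\in P^+\setminus F_k^\perp$ and fix $i$. Choose $w',w''\in P^+$ with $w'-w_i\in F_{i-1}^\perp$ and $F_{i-1}=P\cap(w'')^\perp$. For $w:=w'+w''$ one has $F_i=P\cap w^\perp$ and $w-w_i\in F_{i-1}^\perp$. Hence
\[
k^{-1}s+F_i^+\subset P^++\R w\subset F_{i-1}^++\R w_i.
\]
Using this for $i=k,\ldots,1$ we get $s+F_k^+\subset P^++V_k$. By Theorem \ref{t-main}, $P^+$ is gap-free, and so is $P$. \hfill$\square$

\medskip Products, which arise from inequality constraints as in \cite[Examp.\ 4]{Zal22}, are gap-free only in the classical case.

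\begin{corollary}\label{c-prod}
Let $P$ and $Q$ be closed convex cones in Banach spaces, neither of them a linear subspace. Then $P\times Q$ is gap-free if and only if $P$ and $Q$ are finitely generated.
\end{corollary}

Proof. The image of a finitely generated cone under $(A,c^*)$ is closed, and so the sufficiency follows from (\ref{r-seq}). Let $P\times Q$ be gap-free, let $q\in Q\setminus\lin Q$, and let $V\subset X$ be a closed linear subspace. Theorem \ref{t-main}(ii), applied to $V\times\{0\}$ and the point $(0,q)$, shows that $T_V/V$ is w.l.c.\ and that $P+V$ is closed.

If $P\cap S_X$ contained a linearly independent sequence $(u_n)$, then for $V:=\R\sum_n2^{-n}u_n$ we would have $\pm u_n\in T_V$ for all $n$, contradicting Lemma \ref{l-wlc}. So $P$ is finite-dimensional and all its linear images are closed. Such a cone is polyhedral by Mirkil's theorem \cite{Mir57}. The same argument applies to $Q$. \hfill$\square$

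\section{On Shapiro's conjecture}\label{s-shapiro}

In this section $P\subset\R^n$ is a regular cone, and $\mathcal F(P)$ is the set of its faces $F\neq P$ with $\dim F\geq2$. Thus $P$ is strictly convex exactly when $\mathcal F(P)=\emptyset$. We first show that a facially exposed gap-free cone has a sharp edge along the whole relative boundary of each such face.

\begin{lemma}\label{l-edge}
Let $P$ be facially exposed and gap-free, let $F$ be a face of $P$, and let $u\in F\setminus\ri F$. Then $\lin T(P,u)=\lin T(F,u)$, and this space does not meet $\ri F$.
\end{lemma}

Proof. Let $w\in P^+$ expose $F$, let $s\in P^+$ expose the smallest face containing $u$, and let $x\in\ri F$. Then $w,s\in T(P,u)^+$ and $\ip{x}{s}>0$, whence $x\notin\lin T(P,u)$. Take $d\in\lin T(P,u)$; then $\ip{d}{w}=0$. By (R$_{\R u}$),
\[
tx\pm d\in(P+\R u)\cap w^\perp=F+\R u\quad\forall t\in\PP,
\]
and so $\pm d\in T(F,u)$. The reverse inclusion is obvious. \hfill$\square$

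\begin{proposition}\label{p-count}
If $P$ is facially exposed and gap-free, then $\mathcal F(P)$ is at most countable. If $P$ is also semialgebraic, then $\mathcal F(P)$ is finite.
\end{proposition}

Proof. Call a ray $\R_+u$ of a pointed closed convex cone $K$ in a Euclidean space $H$ a \emph{vertex} if $\lin T(K,u)=\R u$. It is classical that there are at most countably many vertices. Indeed, distinct vertices give distinct faces $K^+\cap u^\perp$ of dimension $\dim H-1$ of the dual cone $K^+\subset H$, and the relative interiors of these faces are disjoint nonempty open subsets of $\bd K^+$.

Let $F\in\mathcal F(P)$ and $m:=\dim F$. The subspaces $H$ of dimension $n-m+2$ with $H+\spn F=\R^n$ and $H\cap\ri F\neq\emptyset$ form a nonempty open subset of the Grassmannian. So one of them is spanned by rational vectors. For this $H$, the space $E:=H\cap\spn F$ is a plane, and
\[
F\cap H=\R_+u+\R_+u',\quad\text{with }u,u'\in F\setminus\ri F\ \text{ and }\ u+u'\in\ri F.
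\]
By Lemma \ref{l-edge}, $H\cap\lin T(P,u)$ is a subspace of $E$ which contains $u$ but not $u+u'$. It therefore equals $\R u$. Hence $\R_+u$ is a vertex of $P\cap H$, and likewise $\R_+u'$. There are only countably many triples $(H,\R_+u,\R_+u')$ of this kind, and $F$ is the smallest face containing $u$ and $u'$. This proves the first assertion.

Let $P$ be semialgebraic. By the Tarski--Seidenberg theorem, the orthogonal projectors of rank at least two onto the spaces $\spn(P\cap w^\perp)$, $w\in P^+\setminus\{0\}$, form a semialgebraic set. Being countable, it is finite. Since a face is determined by its span, $\mathcal F(P)$ is finite. \hfill$\square$

\medskip In particular, a finite gap occurs over every regular linear section of a positive semidefinite cone having infinitely many faces of dimension at least two.

\begin{theorem}\label{t-dich}
Let $P\subset\R^n$ be a regular semialgebraic cone such that $P$ and $P^+$ are facially exposed. Then $P$ is gap-free if and only if it is polyhedral or strictly convex.
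\end{theorem}

Proof. The sufficiency has been noted above. Let $P$ be gap-free and not strictly convex; then $n\geq3$. The cone $P^+$ is also regular, semialgebraic and gap-free. So $\mathcal F(P)$ and $\mathcal F(P^+)$ are finite by Proposition \ref{p-count}. Recall that a closed convex set with finitely many faces is polyhedral \cite[Th.\ 19.1]{Roc70}.

\smallskip\emph{Step 1: the faces of $P$ and $P^+$, other than the cones themselves, are polyhedral.} Let $E$ and $F$ be faces of $P$ with $\{0\}\neq E\subsetneq F\neq P$. Since they are exposed,
\[
\{0\}\neq P^+\cap F^\perp\subsetneq P^+\cap E^\perp\neq P^+.
\]
Hence $P^+\cap E^\perp\in\mathcal F(P^+)$. This face determines $E=P\cap(P^+\cap E^\perp)^\perp$, and so $F$ has finitely many faces. The argument for $P^+$ is symmetric.

\smallskip\emph{Step 2: $P+\R u$ is polyhedral whenever $0\neq u\in F\in\mathcal F(P)$.} Assume first that $u\notin\ri F$. By Step 1, $N:=P^+\cap u^\perp$ is polyhedral, and so is $T:=T(P,u)=N^+$. Set $\ell:=\lin T=N^\perp$. Since $F$ is polyhedral, Lemma \ref{l-edge} gives $\ell\subset T(F,u)=F+\R u$.

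The cone $T$ is the sum of its faces of the form $G=\ell+\R_+d$ with $d\notin\ell$. For such a face, $M:=N\cap d^\perp$ is a face of $P^+$ strictly contained in $N$, and $G=T\cap M^\perp$ because $G$ is exposed in $T$. Take $x\in P$ with $M=P^+\cap x^\perp$. Then $x\in G\setminus\ell$, whence $G=\ell+\R_+x\subset P+\R u$. Consequently $P+\R u=T$.

If $u\in\ri F$, take $0\neq u'\in F\setminus\ri F$. Then $P+\R u=P+\spn F=(P+\R u')+\spn F$ is polyhedral by the previous case.

\smallskip\emph{Step 3: $P$ is polyhedral.} Let $\Sigma$ be the set of nonzero points lying in members of $\mathcal F(P)$. It is nonempty, and it is closed in $(\bd P)\setminus\{0\}$ because $\mathcal F(P)$ is finite. Let $u\in\Sigma$. By Step 2, $T:=\R_+(P-u)=P+\R u$ is generated by finitely many vectors from $P-u$. The convex hull of these vectors and $0$ is a neighborhood of $0$ in $T$. As $u+T=T$, the cone $P$ coincides near $u$ with the polyhedral cone $T$. So every point of $\bd P$ near $u$ lies in a face of $P$ of dimension $n-1\geq2$. Hence $\Sigma$ is also open in $(\bd P)\setminus\{0\}$.

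The latter set is connected because $n\geq3$, and so it equals $\Sigma$. Thus $\bd P$ is a finite union of polyhedral faces, and $P$ has finitely many faces. \hfill$\square$

\medskip Theorem \ref{t-dich} applies to every homogeneous cone, since such a cone and its dual are linear sections of positive semidefinite cones \cite{Chu03}. Neither exposedness assumption can be omitted, as shown by the cone in $\R^3$ over a half-disc and by its dual.

\section{Two examples}\label{s-two}

Both examples of this section rest on a construction which raises the dimension by two without creating new gaps. In $\R\times\R^m\times\R$ we set $\widehat u:=(1,0,0)$ and $\widehat w:=(0,0,1)$, and $\widehat L:=\R\times L\times\{0\}$ for a linear subspace $L\subset\R^m$.

\begin{lemma}\label{l-lift}
Let $K\subset\R^m$ be a closed convex cone, and let $x_0\in K$ and $s_0\in K^+$ satisfy $\ip{x_0}{s_0}>0$. Set $K_1:=\{0\}\cup(\PP x_0+K)$ and $K_2:=\{0\}\cup(\PP s_0+K^+)$. Then there is a closed convex cone $P\subset\R\times\R^m\times\R$ such that:

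\emph{(i)} $(P\cap\widehat w^\perp)+\R\widehat u=\R\times K_1\times\{0\}$ and $(P^+\cap\widehat u^\perp)+\R\widehat w=\{0\}\times K_2\times\R$;

\emph{(ii)} if $\gamma_K(L,x_0,s_0)>0$, then $\widehat L$ is a gap space of $P$;

\emph{(iii)} every gap space of $P$ equals $\widehat L$ for some gap space $L$ of $K$.
\end{lemma}

Proof. Consider the compact convex sets
\[
C_1:=\{\lambda x_0+z\mid z\in K,\ \|z\|^2\leq\lambda\leq1\},\quad C_2:=\{\lambda s_0+z\mid z\in K^+,\ \|z\|^2\leq\lambda\leq1\}.
\]
They contain $0$, they satisfy $\R_+C_i=K_i$, and $\ip{x}{s}>0$ for $x\in C_1\setminus\{0\}$ and $s\in C_2\setminus\{0\}$. Write $C_1$ as the intersection of a sequence of closed balls with centers $a_j$ and radii $r_j$, and set
\[
g(x):=\sum\nolimits_{j\geq1}\varepsilon_j\big(\max\{0,\|x-a_j\|^2-r_j^2\}\big)^2,\qquad f(x):=g(x)+\max_{s\in C_2}\ip{x}{-s}.
\]
Here the $\varepsilon_j>0$ are so small that the series and the series of gradients converge uniformly on bounded sets. Then $f$ is finite, convex and nonnegative, it vanishes exactly on $C_1$, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. A nondegenerate segment not contained in $C_1$ has a subsegment outside one of the balls, and so $f$ is not affine on it. Since $\nabla g=0$ on $C_1$,
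\begin{equation}\label{r-df}
\partial f(0)=-C_2,\qquad\partial f(x)=\{0\}\quad(x\in C_1\setminus\{0\}).
\end{equation}

Set $P:=\R_+(\{1\}\times\epi f)\cup\R_+\widehat w$. This convex cone is closed by the growth of $f$. An element of $P^+$ with last coordinate $0$ lies in $\R_+\widehat u$. Therefore, if a nonzero $(a,s,r)\in P^+$ is orthogonal to $(1,x,h)\in P$, then $r>0$, $h=f(x)$ and $-s/r\in\partial f(x)$. With (\ref{r-df}) this gives $P^+\cap\widehat u^\perp=\R_+(\{0\}\times C_2\times\{1\})$ and
\begin{equation}\label{r-smooth}
P^+\cap(1,x,0)^\perp=\R_+\widehat w\quad\forall x\in C_1\setminus\{0\}.
\end{equation}
As $P\cap\widehat w^\perp=\R_+(\{1\}\times C_1\times\{0\})$, (i) holds.

Let $\widehat x=(t,x,0)\in P$ and $\widehat s=(0,s,r)\in P^+$ with $x,s\neq0$. Since $\widehat L^\perp=\{0\}\times L^\perp\times\R$, (i) gives
\begin{equation}\label{r-same}
\gamma_P(\widehat L,\widehat x,\widehat s)=\inf\{\ip{x'}{s'}\mid x'\in K_1\cap(x+L),\ s'\in K_2\cap(s+L^\perp)\}=\gamma_K(L,x,s).
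\end{equation}
The last equality holds because $\theta x+(1-\theta)x'\in K_1$ for $x'\in K$ and $\theta\in{}]0,1]$, and similarly for $K_2$. This proves (ii).

For (iii), let $\gamma_P(M,\widehat x,\widehat s)>0$, and take $u$ and $w$ from Corollary \ref{c-fin}(i). The face $P\cap w^\perp$ has dimension at least two, and so it contains a point $(1,x,h)$. Hence the last coordinate of $w$ is positive, and the face contains two points $(1,x',f(x'))$ and $(1,x'',f(x''))$ with $x'\neq x''$. Then $f$ is affine on $[x',x'']$, so that $[x',x'']\subset C_1$. By (\ref{r-smooth}), $w\in\PP\widehat w$.

It follows that $u$ is a positive multiple of some $(1,z,0)$ with $z\in C_1$. Now $\ip{u}{\widehat s}=0$, and $\widehat s\notin\R\widehat w$ because $\ip{\widehat x}{\widehat s}>0=\ip{\widehat x}{\widehat w}$. So $z=0$, again by (\ref{r-smooth}). Thus $\widehat u\in M\subset\widehat w^\perp$, that is, $M=\widehat L$ for some $L$. Moreover $\widehat x=(t,x,0)$ and $\widehat s=(0,s,r)$ with $\ip{x}{s}>0$. By (\ref{r-same}), $L$ is a gap space of $K$. \hfill$\square$

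\medskip The first example shows that the bound in Corollary \ref{c-fin}(ii) is sharp in every even dimension $n\geq4$.

\begin{example}\label{e-depth}
For each $k\geq2$ there is a closed convex cone $P_k\subset\R^{2k}$ which is not gap-free and all of whose gap spaces have dimension $k$. So a finite gap over $P_k$ requires $\operatorname{rank}A=k$. Both $P_k$ and $P_k^+$ satisfy \emph{(R$_V$)} whenever $\dim V\leq k-2$.
\end{example}

Proof. Let $P_2\subset\R^4$ be any cone which is not gap-free, for instance that of Example \ref{e-p7} below. Its gap spaces have dimension two by Corollary \ref{c-fin}(i). Given $P_k$, choose $L$, $x_0$, $s_0$ with $\gamma_{P_k}(L,x_0,s_0)>0$, and obtain $P_{k+1}$ from Lemma \ref{l-lift} with $K:=P_k$. The gap spaces of $P_k^+$ also have dimension $k$, and so the last assertion follows from (\ref{r-up}). \hfill$\square$

\medskip In \cite[Sect.\ 6]{Lou15} one reads:

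\medskip Q3 -- ``An interesting preliminary step would be to either prove or give a counter-example to the claim that property (B) already ensures attainment at one of the sides of the problem.''

\begin{example}\label{e-att}
There are a gap-free cone $P\subset\R^4$ and data for which \emph{(P)} and \emph{(D)} are both feasible, but neither has an optimal solution.
\end{example}

Proof. Apply Lemma \ref{l-lift} with $K:=\R_+^2$ and $x_0:=s_0:=(1,1)$, so that $K_1=K_2=\{0\}\cup\PP^2$. By (iii), $P$ is gap-free. Consider

\smallskip(P) \ minimize \ $x_1+2x_2$ \ s.t. \ $(t,x_1,x_2,h)\in P$, \ $x_1+x_2=1$, \ $h=0$,

\smallskip(D) \ maximize \ $y_1$ \ s.t. \ $(0,1-y_1,2-y_1,-y_2)\in P^+$.

\smallskip\noindent By Lemma \ref{l-lift}(i), the objective values at the feasible solutions fill the interval $]1,2[$ for (P) and the interval $]-\infty,1[$ for (D). \hfill$\square$

\section{On Kretschmer's gap in arbitrary Banach spaces}\label{s-kre}

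Kretschmer's example uses the positive cone of $L^2$ and an integral operator. The next result shows that neither the space nor its order is responsible for the gap.

\begin{theorem}\label{t-gen}
Let $P$ be a closed convex cone in a Banach space $X$. Assume that $P$ is not a linear subspace, and that $P-P$ is closed and infinite-dimensional. Then $P$ is not gap-free. More precisely, for each $\varepsilon\in{}]0,1[$ there are data with $\dim\ker A\leq1$ such that
\[
0\leq\mathrm{val(D)}\leq\varepsilon<1=\mathrm{val(P)}.
\]
\end{theorem}

Proof. Let $\Sigma$ be the set of those $u\in P$ at which some $c^*\in P^+\setminus P^\perp$ vanishes; clearly $0\in\Sigma$. By Lemma \ref{l-gap}, it suffices to find $u\in\Sigma$ such that $T(P,u)/\R u$ is not w.l.c. Assume that there is none. Then $P$ is w.l.c., and for each $u\in\Sigma$ there is a finite set $\Phi_u\subset X^*$ such that
\begin{equation}\label{r-lip}
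\|x-u\|\leq\max_{\varphi\in\Phi_u}|\varphi(x-u)|\quad\forall x\in P.
\end{equation}
Indeed, take the functionals on $X/\R u$ given by Lemma \ref{l-wlc}, add one which does not vanish at $u$ if $u\neq0$, and multiply all of them by a large constant.

We derive a contradiction from these two properties. By Lemma \ref{l-wlc}, $\lin P$ is finite-dimensional, and so it has a closed complement $X'$ in $P-P$. Then $P=\lin P+(P\cap X')$, and both properties pass to the cone $P\cap X'$ in $X'$. So we may assume that $P$ is pointed and that $X=P-P$.

Take $e^*$ from Lemma \ref{l-wlc}, and set
\[
C:=\{x\in P\mid\ip{x}{e^*}=1\},\qquad D:=C-C,\qquad E:=\ker e^*.
\]
The sets $C$ and $D$ are convex and weakly compact. Moreover, $D$ is symmetric, and it is absorbing in $E$ because $X=P-P$. By Baire's theorem, $D$ is the unit ball of an equivalent norm $\|\cdot\|_D$ on $E$. In particular, $E$ and $X$ are reflexive. We claim that
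\begin{equation}\label{r-sphere}
u,u'\in C,\quad\|u-u'\|_D=1\quad\Rightarrow\quad u,u'\in\Sigma.
\end{equation}
Indeed, take $\varphi\in X^*$ with $\varphi(u-u')=1=\max_D\varphi$. Then $u$ maximizes $\varphi$ on $C$. So $\varphi(u)e^*-\varphi$ belongs to $P^+$, vanishes at $u$, and equals $1$ at $u'$. Hence $u\in\Sigma$, and symmetrically $u'\in\Sigma$.

Let $Z\subset E$ be a closed separable infinite-dimensional subspace. Write each point of a countable dense subset of $D\cap Z$ as a difference of two points of $C$. Let $X_0$ be the closed span of all the points of $C$ so chosen, and set $C_0:=C\cap X_0$. The set $C_0-C_0$ is weakly compact, hence closed, and so it contains $D\cap Z$.

As $X_0$ is separable and reflexive, $X_0^*$ has a countable dense subset $\Delta$. For nonempty finite $\Psi\subset\Delta$ set
\[
\Sigma_\Psi:=\big\{u\in C_0\mid\forall x\in C_0:\ \|x-u\|\leq2\max\nolimits_{\psi\in\Psi}|\psi(x-u)|\big\}.
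\]
This set is closed. It is also totally bounded, since the distances between its points are dominated by those between their images in a bounded subset of $\R^\Psi$. So $\Sigma_\Psi$ is norm compact. Each $u\in\Sigma\cap C_0$ lies in some $\Sigma_\Psi$, as one sees by approximating the restrictions to $X_0$ of the functionals in (\ref{r-lip}) within $1/2$.

By (\ref{r-sphere}), the unit sphere of $(Z,\|\cdot\|_D)$ is therefore covered by the countably many compact sets $\Sigma_\Psi-\Sigma_{\Psi'}$. So $Z$ is $\sigma$-compact. Since $\dim Z=\infty$, this contradicts Baire's theorem. \hfill$\square$

\medskip When $\dim X=\infty$, Theorem \ref{t-gen} covers the positive cone of every Banach lattice $X$, and every closed convex cone $P\neq X$ with nonempty interior. In particular, it covers the Lorentz cone of a Hilbert space, so strict convexity no longer prevents gaps. The closedness of $P-P$ cannot be omitted.

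\begin{example}\label{e-l1}
The pointed closed convex cone $P:=\{(x,t)\in\ell_2\times\R\mid\sum_k|x_k|\leq t\}$ is gap-free, and $P-P=\ell_1\times\R$ is dense in $\ell_2\times\R$.
\end{example}

Proof. Only the first assertion needs proof. Let $c^*=(s,r)\in P^+$, that is, $r\geq\sup_k|s_k|$, and let $b\in A(P)$. If $r=0$, both values are $0$. Let $r>0$, and choose $m$ with $|s_k|\leq r/2$ for $k>m$. Then $P=P'+P''$, where
\[
P':=\{(x,t)\in P\mid x_k=0\text{ for }k>m\},\qquad P'':=\{(x,t)\in P\mid x_k=0\text{ for }k\leq m\}.
\]
Write the terms of a sequence satisfying (\ref{r-seq}) as $p_n'+p_n''$, with $p_n'\in P'$ and $p_n''\in P''$. Since $c^*\geq0$ on $P'$ and $\ip{(x,t)}{c^*}\geq rt/2$ on $P''$, the sequence $(p_n'')$ is bounded. We may assume that it converges weakly to some $p''\in P''$. Then $(A,c^*)p_n'$ converges weakly in the finitely generated, hence weakly closed, cone $(A,c^*)(P')$. Let $(A,c^*)p'$, with $p'\in P'$, be its limit. The point $p'+p''$ is feasible for (P) and has objective value $\overline v(b)$. \hfill$\square$

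\section{Some comments on Theorem 5 from \cite{Lou15}}\label{s-lou}

We refer to the version of \cite{Lou15} dated April 23, 2015. Its Theorem 5, proposed as a solution of \cite[Problem 7]{Zal12}, is summarized in its abstract as follows:

\medskip Q4 -- ``\ldots\ if a closed convex cone is such that all its non-trivial faces are polyhedral and all the non-trivial exposed faces of its dual are polyhedral, then the duality gap is zero as long as the primal and dual problems are feasible.''

\medskip By Theorem \ref{t-main}(iv), what matters is how the faces of $P$ lie in the faces of its tangent cones. Polyhedrality does not control this, and the assertion in Q4 fails already in $\R^4$.

\begin{example}\label{e-p7}
Consider the regular cone
\[
P:=\{(t,x_1,x_2,x_3)\in\R^4\mid t\geq0,\ x_1^2+x_2^2+x_3^2\leq tx_1,\ x_2^2\leq tx_3\}.
\]
All the nontrivial faces of $P$ and of $P^+$ have dimension at most two, and so they are polyhedral. Nevertheless, for the problem

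\smallskip\emph{(P)} \ minimize \ $x_1$ \ s.t. \ $(t,x_1,x_2,x_3)\in P$, \ $x_1+x_2=1$, \ $x_3=0$,

\smallskip\noindent one has $\mathrm{val(P)}=1$ and $\mathrm{val(D)}=0$, both values being attained.
\end{example}

Proof. One has $P=\R_+(\{1\}\times C)$, where $C$ is the intersection of the ball $\{x\mid\|x\|^2\leq x_1\}$ with the parabolic cylinder $\{x\mid x_2^2\leq x_3\}$. Both inequalities are strict at $(1/2,0,1/4)$.

Let $F\neq C$ be a face of $C$ with $\dim F\geq1$. Then $\ri F$ lies in the open ball, hence on the surface $x_2^2=x_3$, and so $F$ is a segment parallel to the first axis. This proves the assertion about the faces of $P$. For $x\in C$, the cone $P^+\cap(1,x)^\perp$ is isomorphic to the normal cone of $C$ at $x$, which is generated by at most two gradients. Every face of $P^+$ other than $P^+$ lies in such a cone, and so has dimension at most two.

The feasible solutions of (P) are the points $(t,1,0,0)$ with $t\geq1$, whence val(P) $=1$. Since $c^*=(0,1,0,0)\in P^+$, $y^*=0$ is feasible for (D). For $\varepsilon\in{}]0,1[$ the point $(t,\varepsilon,1-\varepsilon,\varepsilon)$ lies in $P$ when $t$ is large. Hence $v(1,\varepsilon)\leq\varepsilon$, and val(D) $=\overline v(1,0)=0$. \hfill$\square$

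\medskip Remarks:

1) Here Theorem \ref{t-main}(iv) fails for the flag consisting of $u:=(1,0,0,0)$. Indeed, $T(P,u)=\{x_1\geq0,\ x_3\geq0\}$. Its face $G$ defined by $x_3=0$ has dimension three, while $G\cap P$ has dimension two, contains $u$, and is not contained in $\lin T(P,u)$.

2) The proof of \cite[Th.\ 5]{Lou15} relies on \cite[Th.\ 2]{Lou15}. In the proof of the latter, the formula $(K\cap L)^+=\cl(K^++L^\perp)$ is applied to $L:=\ker A$ and to the cone $K:=P+\R\overline x$ of feasible directions at an optimal solution $\overline x$. This cone need not be closed, and the formula can then fail. In Example \ref{e-p7}, with $\overline x:=(2,1,0,0)$, one has $K=\{x_3>0\}\cup\{x_2=x_3=0\}$ and $K\cap L=\R u$. So the left-hand side has dimension three, while the right-hand side is the plane $L^\perp$.

\end{document}
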